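# A Sharp Limit on Posterior Invariance under Smooth Priors when Two Margins of a Contingency Table Are Fixed

Claude

*Autonomous unpublished manuscript*

**Abstract**: Fixing one margin of a contingency table does not change the posterior of a generalized odds ratio if its coefficients sum to zero within that margin and the marginal and conditional parameters are independent a priori. Stern et al. (2026), who proved this, also gave one prior and one table for which invariance fails when two margins are fixed. This paper determines how much invariance a better prior can recover. We consider proper priors that do not depend on the sample size $n$ and give smooth positive densities to the cell probabilities and to the log odds ratios. In a two-way table, for every such prior and every nonzero contrast with zero row and column sums, fixing both margins moves the posterior by at least order $n^{-3/2}$ in total variation, for an open dense set of limiting cell proportions. This order is attained. However, those priors in this class that satisfy the independence assumption of the one-margin theorem, including all Dirichlet priors, reach only $n^{-1/2}$. For $2\times2$ tables we also give an explicit lower bound on the expected distance, requiring only that the log odds ratio have a continuous prior density.

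## 1 Introduction

The counts in a contingency table can be modeled in several ways, according to which totals are regarded as fixed. In a $2\times 2$ table, fixing the grand total gives a multinomial model, and fixing the row sums gives two binomials. Fixing both margins gives the noncentral hypergeometric model behind the exact test of Fisher (1935). A Bayesian who carries one prior through these models obtains three posteriors for the odds ratio
$$\psi=\frac{\theta_{00}\theta_{11}}{\theta_{01}\theta_{10}}.$$

Stern et al. (2026) compare the first two posteriors for arbitrary tables and arbitrary multiplicative contrasts $\prod_i\theta_i^{c_i}$. Assuming that the row probabilities are a priori independent of the probabilities within rows, they show that the posteriors coincide whenever $c$ sums to zero in each row. They also prove a converse under further conditions. They then ask whether anything similar holds for two partitions, and show numerically that it fails for the uniform prior and the table $(7,1,1,1)$. This leaves open whether another assumption on the prior, or another contrast, would restore invariance.

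This paper shows that, among smooth priors that do not depend on $n$, none does, apart from contrasts that sum to zero on each block of the common refinement. For the other contrasts that sum to zero within both margins, the best possible order of the distance between the posteriors is $n^{-3/2}$. Moreover, the independence assumption that makes one margin harmless forces the order $n^{-1/2}$ when the second margin is fixed.

**Example 1.1 (Local odds ratio).** Fix the row and column sums of an $I\times J$ table, and let $\psi$ be one local odds ratio. Even a smooth prior designed for this single parameter leaves a discrepancy of order at least $n^{-3/2}$ at generic large tables.

The information in the margins has usually been studied without a prior (Plackett, 1977; Zhu and Reid, 1994). In a $2\times2$ table, Schervish et al. (2025) show that the share of Fisher information lost by conditioning tends to zero, and He and Yan (2027) give sharp bounds on it of order $1/n$.

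The closest Bayesian work goes in the positive direction. Integrated likelihoods approximate conditional likelihoods to high order when a suitable orthogonal nuisance parameter is a priori independent of the parameter of interest (Cox and Reid, 1987, and Sweeting's discussion there; Severini, 1999, 2007). The priors that attain our bound come from that idea. Rice (2004) obtains exact agreement in Rasch models and matched sets of a given size. The contribution here is the lower bounds, for which we know of no precedent.

Section 2 sets up the models, Section 3 states the results, and Section 5 contains the proofs.

## 2 Definitions and Notation

Write the table as a vector $X=(X_1,\dots,X_r)$ with total $n$. Its cell probabilities $\theta$ lie in the open simplex $\Theta$. The generalized odds ratio with coefficients $c\in\mathbb R^r$ is $\psi=\prod_i\theta_i^{c_i}$.

Let $\mathcal P_1,\dots,\mathcal P_k$ be partitions of the cells, and call their elements *blocks*. Let $W\subset\mathbb R^r$ be the span of the indicators of the blocks. Put $m=\dim W-1$ and $d=r-1-m$. We assume $m,d\ge1$ throughout.

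Let the rows of the $m\times r$ matrix $B$ be block indicators that, together with $\mathbf 1$, form a basis of $W$. Denote the columns of $B$ by $b_i$. Fixing all block sums amounts to fixing $T=BX$.

**Definition 2.1.** In the *unconstrained model*, $X\sim\text{Multinomial}(n,\theta)$. In the *constrained model*, $T=t$ is fixed and the likelihood is $\ell_x=\mathbb P_\theta(X=x\mid T=t)$. Both use the same proper prior on $\Theta$, which does not depend on $n$. The total variation distance between the two posteriors of $\psi$ given $x$ is $\delta(x)\in[0,1]$.

A sequence of tables $x_n$ *tends to* $\vartheta\in\Theta$ if $x_n$ has total $n$ and $x_n/n\to\vartheta$. This happens almost surely when sampling from $\vartheta$.

**Definition 2.2.** The vector $c$ is *balanced* if it sums to zero on every block. It is *pairwise balanced* if it sums to zero on $P\cap P'$ for all blocks $P,P'$.

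For the rows and columns of a two-way table, only $c=0$ is pairwise balanced.

We use a parametrization that treats all the partitions at once. Let the columns of $C$ be an orthonormal basis of $W^\perp$, and set
$$\mu=B\theta,\qquad \lambda=C^\top\log\theta .$$
Thus $\mu$ collects marginal probabilities and $\lambda$ is a complete set of log odds ratios. The map $\theta\mapsto(\mu,\lambda)$ is a diffeomorphism onto $M\times\mathbb R^d$, where $M$ is the interior of the convex hull of the $b_i$. This is the mixed parametrization of an exponential family (Barndorff-Nielsen, 1978).

Up to an additive constant, $\log\theta=B^\top\eta+C\lambda$ for a unique $\eta\in\mathbb R^m$. Hence $\ell_x$ is a log-concave function of $\lambda$ alone. Define
$$\Sigma=\frac{\partial\mu}{\partial\eta}=\sum_i\theta_i(b_i-\mu)(b_i-\mu)^\top,\qquad D=\det\Sigma .$$

For balanced $c$, let $\partial_c h(\theta)$ be the derivative of $h(\theta+zc)$ at $z=0$. Then
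$$\log\psi=c^\top C\lambda,\qquad \partial_c\mu=0,\qquad \partial_c\lambda=C^\top(c_i/\theta_i)_{i\le r}. \tag{1}$$

## 3 Information about the generalized odds ratio in several partition sums

Our basic assumption is a smooth version of full support.

**Assumption 3.1.** The prior density $f(\mu,\lambda)$ is positive and $C^\infty$, and $p(\lambda)=\int_M f\,d\mu$ is finite and $C^\infty$.

Write $F=f/p$ for the conditional density of $\mu$ given $\lambda$. We compare two kinds of prior independence. The first is that of Stern et al. (2026).

**Assumption 3.2.** The block probabilities $\theta_P=\sum_{i\in P}\theta_i$, $P\in\mathcal P_1$, are a priori independent of the conditional probabilities $\nu_i=\theta_i/\theta_P$, $i\in P\in\mathcal P_1$.

**Assumption 3.3.** $\mu$ and $\lambda$ are a priori independent.

Dirichlet priors satisfy Assumptions 3.1 and 3.2. A uniform $\mu$ with an independent Gaussian $\lambda$ satisfies Assumptions 3.1 and 3.3.

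The ratio of the two posterior densities of $\lambda$ is proportional to
$$q_n(t\mid\lambda)=\int_M\mathbb P_{\mu,\lambda}(T=t)\,F(\mu,\lambda)\,d\mu .$$
To expand it, define
$$LF=\sum_{j,l}\frac{\partial^2(\Sigma_{jl}F)}{\partial\mu_j\,\partial\mu_l},\qquad S=L1,$$
with the derivatives taken at fixed $\lambda$.

**Lemma 3.4.** Under Assumption 3.1, there is a constant $v>0$ such that
$$q_n(t\mid\lambda)=v\,n^{-m}\Big\{\Big(F+\frac{LF}{2n}\Big)(t/n,\lambda)+O(n^{-2})\Big\},$$
uniformly over $\lambda$ and possible values $t$ of $T$ with $(t/n,\lambda)$ in a compact subset of $M\times\mathbb R^d$.

Expansions of this type are known in toric geometry (Zelditch, 2009), where $-S$ is, up to normalization, the scalar curvature formula of Abreu (1998). The lemma yields two limits.

**Lemma 3.5.** Suppose that Assumption 3.1 holds, $c\neq0$ is balanced, and $x_n$ tends to $\vartheta$. Put $\sigma^2=\sum_i c_i^2/\vartheta_i$. Then:

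1. $n^{1/2}\delta(x_n)\to|\partial_c\log F(\vartheta)|\big/(\sigma\sqrt{2\pi})$.
2. If Assumption 3.3 also holds, $n^{3/2}\delta(x_n)\to|\partial_c(LF/F)(\vartheta)|\big/(\sigma\sqrt{8\pi})$.

The first limit vanishes whenever $\partial_cF=0$. For a single contrast in a large table, this restricts $F$ in only one direction and leaves $p$ free. One could hope to use the remaining freedom to cancel the next term as well. The main result rules this out, even locally.

**Theorem 3.6.** Let $c$ be balanced but not pairwise balanced. Under Assumption 3.1:

1. There is an open dense set $G\subset\Theta$ such that $\liminf_n n^{3/2}\delta(x_n)>0$ whenever $x_n$ tends to a point of $G$.
2. If $k=2$ and Assumption 3.2 also holds, there is an open dense set $G'\subset\Theta$ such that $\lim_n n^{1/2}\delta(x_n)\in(0,\infty)$ whenever $x_n$ tends to a point of $G'$.

The proof compares the two characteristic functions of $\log\psi$ at frequency $\sqrt n$. A faster rate on an open set would force a differential equation linking $F$, $p$ and $S$. On a level set of $\lambda$, this equation can be reduced to an identity between rational functions, although the prior need not be analytic. The identity then extends to complex cell probabilities, where $S$ has a triple pole that the other terms cannot cancel.

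For two partitions, every contrast now falls into one of three cases.

**Corollary 3.7.** Let $k=2$, and consider priors satisfying Assumption 3.1.

1. If $c$ is pairwise balanced, then $\delta\equiv0$ for every Dirichlet prior.
2. If $c$ is balanced but not pairwise balanced, then for every prior and all large $n$ some table has $\delta(x)>0$. Every prior obeys the bound of Theorem 3.6.1, while Assumption 3.3 gives $\delta(x_n)=O(n^{-3/2})$ whenever $x_n$ tends to a point of $\Theta$.
3. If $c$ is not balanced, then for every prior $\delta(x_n)\to1$ whenever $x_n$ tends to a point of $\Theta$.

**Example 3.8 (The $2\times2$ table).** Let $\mu_1=\theta_{10}+\theta_{11}$ and $\mu_2=\theta_{01}+\theta_{11}$, and let $\psi$ be the usual odds ratio. At fixed $\mu$, only the off-diagonal entry $\Sigma_{12}=\theta_{11}-\mu_1\mu_2$ varies with $\psi$, and
$$\frac{\partial\Sigma_{12}}{\partial\log\psi}=\omega:=\Big(\sum_{i,j}\theta_{ij}^{-1}\Big)^{-1}. \tag{2}$$
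Under Assumptions 3.1 and 3.3, therefore,
$$n^{3/2}\delta(x_n)\to\frac{1}{F\sqrt{2\pi\omega}}\left|\frac{\partial^2(\omega F)}{\partial\mu_1\partial\mu_2}\right| .$$
When $\psi=1$, $\omega=\mu_1(1-\mu_1)\mu_2(1-\mu_2)$. For uniform $F$ the limit is then $|(1-2\mu_1)(1-2\mu_2)|/\sqrt{2\pi\omega}$. It vanishes at $\mu_1=1/2$, so $G$ cannot be replaced by $\Theta$ in Theorem 3.6.

The next example shows why Theorem 3.6.1 refers to pairs of blocks, and not to the common refinement, when $k>2$.

**Example 3.9 (Higher-order odds ratio).** Fix the five one-way margins of a $2^5$ table, and take $c_{j_1\dots j_5}=(-1)^{j_1+\dots+j_5}$. This contrast is pairwise balanced, although the common refinement consists of single cells. Moving $\theta$ along $c$ changes no four-way margin. By (7) below, $S$ depends only on the cumulants of order at most four of the five variables, so $\partial_cS=0$. With $\mu$ uniform and independent of a Gaussian $\lambda$, Lemma 3.5 gives $\delta(x_n)=o(n^{-3/2})$ for every limit $\vartheta$.

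One may wonder whether the obstruction comes from smoothness. In the $2\times2$ table it does not. The next result allows any conditional prior for the margins, including discrete and singular ones, and its constant does not depend on that choice.

**Theorem 3.10.** Fix both margins of a $2\times2$ table, and let $\psi$ be the usual odds ratio. Consider any prior on $\Theta$ under which $\log\psi$ has a continuous density. Let $\Delta_n=\mathbb E\,\delta(X)$, where $X$ follows the unconstrained prior predictive distribution. Then
$$\liminf_{n\to\infty}n^{3/2}\Delta_n\ \ge\ \frac1{16}\,\mathbb E\big[\min(\psi,1/\psi)\big].$$

Some condition on the law of $\psi$ is needed, since a point mass gives $\delta\equiv0$.

## 4 Conclusion

Among smooth priors that do not depend on $n$, exact posterior invariance extends from one partition to two only for contrasts that sum to zero on the common refinement. For all other balanced contrasts, the best achievable order is $n^{-3/2}$. Attaining it requires giving up the independence assumption of the one-margin theorem, which costs a factor of order $n$.

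These results are asymptotic and do not cover priors that change with $n$. The upper bounds are not claimed to be uniform near the boundary of the simplex. For three or more partitions, we have not determined the best order for pairwise balanced contrasts.

## 5 Proofs

Write $K(\cdot\|\cdot)$ for the Kullback–Leibler divergence. When $x=x_n$ tends to $\vartheta$, put $t=Bx$ and $\hat\theta=x/n$, and let $(\hat\mu,\hat\lambda)$ be the coordinates of $\hat\theta$. Assumption 3.1 is in force except in the proof of Theorem 3.10.

### Proof of Lemma 3.4

Let $\Lambda$ be the lattice generated by the $b_i-b_1$, and let $v$ be its covolume. Take $t\in nb_1+\Lambda$, and let $\theta'$ have coordinates $(t/n,\lambda)$, so that $\mathbb E_{\theta'}T=t$.

The odd terms of the local Edgeworth expansion for lattice sums (Bhattacharya and Ranga Rao, 1976, Theorem 22.1) vanish at the mean. The expansion therefore reads
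$$\mathbb P_{\theta'}(T=t)=v\,(2\pi n)^{-m/2}D(\theta')^{-1/2}\{1+e(\theta')/n+O(n^{-2})\}, \tag{3}$$
with $e$ smooth. It is uniform on compact subsets of $\Theta$. Indeed, there the summands are bounded, $\Sigma$ is uniformly positive definite, and the modulus of the characteristic function stays uniformly below one outside any fixed distance from its lattice of periods.

If $\theta$ has coordinates $(\mu,\lambda)$, then $\log(\theta/\theta')\in W$. Every table with $Bx=t$ has $x-n\theta'\in W^\perp$. Hence
$$\mathbb P_\theta(T=t)=\mathbb P_{\theta'}(T=t)\,e^{-nK(\theta'\|\theta)} .$$
As a function of $\mu$, the divergence vanishes at $t/n$ and has Hessian $\Sigma^{-1}$ there. By Pinsker's inequality it is bounded away from zero outside any neighborhood of $t/n$. Since $\int F\,d\mu=1$, Laplace's method and (3) give
$$q_n(t\mid\lambda)=v\,n^{-m}\{(F+F_1/n)(t/n,\lambda)+O(n^{-2})\}$$
for some smooth $F_1$, uniformly on compact sets.

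To identify $F_1$, take $h\in C_c^\infty(M)$. Riemann sums of smooth compactly supported functions converge faster than any power of $n$, so
$$\mathbb E[h(T/n)\mid\lambda]=\int h\,(F+F_1/n)\,d\mu+O(n^{-2}).$$
By Taylor's theorem, the same expectation is
$$\int\Big(h+\frac1{2n}\sum_{j,l}\Sigma_{jl}\frac{\partial^2h}{\partial\mu_j\partial\mu_l}\Big)F\,d\mu+O(n^{-3/2}).$$
Integration by parts gives $F_1=LF/2$. ∎

### Proof of Lemma 3.5

**Lemma 5.1.** Both posteriors give exponentially small probability to $|\lambda-\hat\lambda|>1$. On the complementary event, the constrained posterior density of $\xi=\sqrt n(\lambda-\hat\lambda)$ is $O(e^{-\epsilon|\xi|^2})$ for some $\epsilon>0$. It converges pointwise to the $N(0,\Omega)$ density, where $\Omega=C^\top\mathrm{diag}(\vartheta)^{-1}C$.

*Proof.* Let $\theta'$ have coordinates $(\hat\mu,\lambda)$. Then $\ell_x(\lambda)=\mathbb P_{\theta'}(X=x)/\mathbb P_{\theta'}(T=t)$. By (3), uniformly for $|\lambda-\hat\lambda|\le1$,
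$$\frac{\ell_x(\lambda)}{\ell_x(\hat\lambda)}=e^{-nK(\hat\theta\|\theta')}\Big(\frac{D(\theta')}{D(\hat\theta)}\Big)^{1/2}\{1+O(1/n)\}.$$
On this ball the divergence is at least $\epsilon|\lambda-\hat\lambda|^2$. Its Hessian in $\lambda$ at $\hat\lambda$ tends to $\Omega^{-1}$. By log-concavity, the exponentially small bound on the boundary of the ball persists outside it. Since $p$ is continuous, positive and integrable, the claims about the constrained posterior follow.

The unconstrained likelihood is proportional to $e^{-nK(\hat\theta\|\theta)}$, so its tail bound follows from Pinsker's inequality. ∎

*Proof of Lemma 3.5.* By Lemma 3.4 and Taylor's theorem, on $|\lambda-\hat\lambda|\le1$ the ratio of the posterior densities is proportional to
$$1+\epsilon_n\big\{\beta(\hat\theta)\cdot\xi+O\big(n^{-1/2}(1+|\xi|^2)\big)\big\}.$$
In part 1, $\epsilon_n=n^{-1/2}$ and $\beta=\partial_\lambda\log F$. In part 2, $F$ is free of $\lambda$, so we may take $\epsilon_n=n^{-3/2}$ and $\beta=\partial_\lambda(LF/F)/2$.

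By Lemma 5.1, the normalizing constant is $1+o(\epsilon_n)$. Thus the difference of the two densities of $\xi$, divided by $\epsilon_n$, converges in $L^1$ to $\beta(\vartheta)\cdot\xi$ times the $N(0,\Omega)$ density.

By (1), $\psi$ is a one-to-one function of $Z=c^\top C\xi$. Under the Gaussian limit, $\mathrm{Var}\,Z=\sigma^2$ and $\mathrm{Cov}(\xi,Z)=\partial_c\lambda$. Therefore
$$\frac{\delta(x_n)}{\epsilon_n}\to\frac12\,\mathbb E\big|\mathbb E[\beta\cdot\xi\mid Z]\big|=\frac{|\beta\cdot\partial_c\lambda|}{\sigma\sqrt{2\pi}} .$$
Since $\partial_c\mu=0$, this is the stated limit in both parts. ∎

### Proof of Theorem 3.6

Throughout this proof, $c$ is balanced but not pairwise balanced. In the coordinates $\theta_1,\dots,\theta_{r-1}$, let $V=\mathrm{diag}(\theta)-\theta\theta^\top$ and define
$$\mathcal Ah=\sum_{a,b<r}V_{ab}\,\partial_a\partial_bh,\qquad \Gamma(h,h')=\sum_{a,b<r}V_{ab}\,\partial_ah\,\partial_bh' .$$

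The measure $d\theta/\prod_i\theta_i$ is proportional to $d\eta\,d\lambda=D^{-1}d\mu\,d\lambda$. With respect to it, the prior has density proportional to $g=Fg_0$, where $g_0=p(\lambda)D$. Put
$$R=\frac{\mathcal Ag}{g}-\frac{\mathcal Ag_0}{g_0}+S .$$

**Lemma 5.2.** If $\partial_cF=0$ in a neighborhood of $\vartheta$, then
$$\liminf_n n^{3/2}\delta(x_n)\ge\tfrac14e^{-\sigma^2/2}\,|\partial_cR(\vartheta)|.$$

*Proof.* Let $\mathbb E_x$ denote expectation under $\text{Dirichlet}(x)$, and put $\phi_0=\mathbb E_x\psi^{\mathrm i\sqrt n}$. By the asymptotic normality of this distribution, $|\phi_0|\to e^{-\sigma^2/2}$.

*Step 1: an expansion.* Multiplying the Dirichlet density by $\psi^{\mathrm i\sqrt n}$ shifts its parameter to $ny$, where $y=\hat\theta+\mathrm ic/\sqrt n$ and $\sum_iy_i=1$. The Dirichlet moment formulas remain valid for this complex parameter. The mean is $y$, the second central moments are $V(y)/(n+1)$, and the third central moments are $O(n^{-2})$. For a cubic polynomial $h$, therefore,
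$$\mathbb E_x[\psi^{\mathrm i\sqrt n}h]=\phi_0\,\Big(h+\frac{\mathcal Ah}{2n}\Big)(y)+O(n^{-2}).$$

Now let $h$ be smooth near $\vartheta$ and integrable against $d\theta/\prod_i\theta_i$. Replacing $h$ by its cubic Taylor polynomial at $\hat\theta$ costs $O(\mathbb E_x|\theta-\hat\theta|^4)=O(n^{-2})$, plus an exponentially small tail. With $\mathcal E_n=\sum_{j=0}^3(\mathrm i\partial_c/\sqrt n)^j/j!$, we obtain
$$\begin{aligned}\mathbb E_x[\psi^{\mathrm i\sqrt n}h]&=\phi_0\,\mathcal E_n\Big(h+\frac{\mathcal Ah}{2n}\Big)(\hat\theta)+O(n^{-2}),\\ \mathbb E_x[h]&=\Big(h+\frac{\mathcal Ah}{2n}\Big)(\hat\theta)+O(n^{-2}).\end{aligned} \tag{4}$$
The errors are uniform over functions $h$ with bounded integral of $|h|$ and bounded $C^4$ norm near $\vartheta$.

*Step 2: the two posteriors.* The unconstrained posterior has density proportional to $g$ with respect to $\text{Dirichlet}(x)$. For the constrained posterior, apply Lemma 3.4 with a uniform conditional density of $\mu$. On $|\lambda-\hat\lambda|\le1$ it gives
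$$\int_M\prod_i\theta_i^{x_i}\,d\mu\ \propto\ \ell_x(\lambda)\Big\{1+\frac{S(\hat\mu,\lambda)}{2n}+O(n^{-2})\Big\}.$$
Combine this with Lemma 5.1. Up to $O(n^{-2})$ in total variation, the constrained posterior of $\lambda$ is the $\lambda$-marginal of the law whose density with respect to $\text{Dirichlet}(x)$ is proportional to
$$g_0\Big\{1-\frac{S(\hat\mu,\lambda)}{2n}\Big\}\,\mathbb I(|\lambda-\hat\lambda|\le1).$$
On the line $\hat\theta+zc$ we have $\mu=\hat\mu$, so $S(\hat\mu,\lambda)=S$ there.

*Step 3: comparison.* Put
$$A=g+\frac{\mathcal Ag}{2n},\qquad A_0=g_0+\frac{\mathcal Ag_0-Sg_0}{2n}.$$
By (4), the unconstrained and constrained characteristic functions of $\log\psi$ at $\sqrt n$ are
$$\phi^u=\phi_0\frac{\mathcal E_nA}{A}(\hat\theta)+O(n^{-2}),\qquad \phi^c=\phi_0\frac{\mathcal E_nA_0}{A_0}(\hat\theta)+O(n^{-2}).$$
Near $\vartheta$, $A=A_0F\{1+R/(2n)\}+O(n^{-2})$, and the same error bound holds for derivatives. By Leibniz's rule, $\mathcal E_n$ is multiplicative up to $O(n^{-2})$. Also $\mathcal E_nF=F$. Hence
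$$\phi^u-\phi^c=\phi_0\,\frac{\mathrm i\,\partial_cR(\hat\theta)}{2n^{3/2}}+O(n^{-2}).$$
The lemma follows from $|\phi^u-\phi^c|\le2\delta(x_n)$. ∎

It remains to show that $\partial_cF$ and $\partial_cR$ cannot both vanish on an open set. For $\theta\in\mathbb C^r$, consider the bilinear form $H_\theta(\gamma,\gamma')=\sum_i\theta_i\gamma_i\gamma_i'$ on the complexification of $W$. In the basis formed by $\mathbf 1$ and the rows of $B$, its determinant is a homogeneous polynomial of degree $m+1$. This polynomial equals $\det\Sigma$ when $\sum_i\theta_i=1$, so we also call it $D$.

If the kernel of $H_\theta$ is spanned by a single vector $\gamma$, then the adjugate matrix is symmetric of rank one, and
$$\partial D/\partial\theta_i=\kappa\gamma_i^2\quad\text{for all } i,\text{ with }\kappa\ne0. \tag{5}$$
Call such a $\theta$ a *fold* if, in addition,
$$\prod_i\theta_i\ne0,\qquad\sum_i\theta_i\ne0,\qquad\sum_ic_i\gamma_i^2\ne0,\qquad\sum_i\theta_i\gamma_i^3\ne0 .$$
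Nonzero multiples of folds are folds. By (5), at a fold,
$$D=0\quad\text{and}\quad\partial_cD\ne0. \tag{6}$$

**Lemma 5.3.** Let $U\subset\Theta$ be open and nonempty.

(a) There are $w\in U$ and $s\in(\mathbb C\setminus\{0\})^m$ such that $(w_is^{b_i})_i$ is a fold, where $s^{b_i}=\prod_js_j^{B_{ji}}$.

(b) If $k=2$, there are $w\in U$ and nonzero complex numbers $(s_P)_{P\in\mathcal P_1}$ such that $(w_is_{P(i)})_i$ is a fold. Here $P(i)$ is the block of $\mathcal P_1$ containing $i$.

*Proof. Step 1: a vector of minimal support.* The quadratic form $Q(\gamma)=\sum_ic_i\gamma_i^2$ is not zero on $W$. Indeed, its bilinear form takes the value $\sum_{i\in P\cap P'}c_i$ on the indicators of $P$ and $P'$. Choose $\gamma\in W$ with $Q(\gamma)\neq0$ whose support $I$ is minimal. Let $W_I$ consist of the vectors in $W$ supported in $I$.

We claim that $W_I=\mathbb R\gamma$. By minimality, $Q$ vanishes on the kernel in $W_I$ of each coordinate functional indexed by $I$. So each of these functionals divides $Q|_{W_I}$. If $\dim W_I\ge2$, two of them, $l_1$ and $l_2$, are linearly independent. Then $Q|_{W_I}$ is a nonzero multiple of $l_1l_2$, and every coordinate functional is a multiple of $l_1$ or $l_2$. But then $Q|_{W_I}$ is also a combination of $l_1^2$ and $l_2^2$, which is impossible.

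Since $\dim W\ge2$, the claim shows that $I$ omits some cell. Also, $\gamma$ is not constant on $I$. Otherwise $(\gamma_i^2)_i$ would lie in $W$, giving $Q(\gamma)=0$.

*Step 2: folds exist.* Let $\theta^0$ be the indicator of the complement of $I$. The kernel of $H_{\theta^0}$ is spanned by $\gamma$. By (5), the hypersurface $\{D=0\}$ is smooth at $\theta^0$, with tangent hyperplane $\{y:\sum_iy_i\gamma_i^2=0\}$.

As $\gamma$ is not constant on $I$, none of the functionals $y_1,\dots,y_r$ and $\sum_iy_i\gamma_i^3$ vanishes identically on this hyperplane. Pick a tangent vector $y$ at which all are nonzero. Take a curve $\theta(\epsilon)=\theta^0+\epsilon y+O(\epsilon^2)$ in $\{D=0\}$, with kernel vector $\gamma(\epsilon)=\gamma+O(\epsilon)$. Treating $i\in I$ and $i\notin I$ separately, we find
$$\theta_i(\epsilon)\gamma_i(\epsilon)^j=\epsilon y_i\gamma_i^j+O(\epsilon^2),\qquad j=2,3.$$
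Hence $\theta(\epsilon)$ is a fold for small $\epsilon\ne0$.

*Step 3: rescaled folds meet $U$.* The folds form a constructible set that is relatively open in $\{D=0\}$. Consider the map
$$(s_0,s,\theta)\mapsto(s_0s^{b_i}\theta_i)_i,$$
where $\theta$ is a fold and $s_0,\dots,s_m$ are nonzero. At $(1,\mathbf 1,\theta)$, the range of its differential contains the tangent hyperplane of $\{D=0\}$. It also contains $(\theta_i\gamma_i)_i$, where $\gamma$ now spans the kernel of $H_\theta$. This vector lies outside the hyperplane because $\sum_i\theta_i\gamma_i^3\ne0$.

The image of the map thus has interior points in $\mathbb C^r$. By Chevalley's theorem that regular maps preserve constructible sets (Harris, 1992, Theorem 3.16), the image contains a nonempty Zariski open set. So it meets the real open cone over $U$. Being invariant under scalar multiplication, it meets $U$. Inverting the scaling proves (a).

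*Step 4: two partitions.* Suppose that $I$ lies inside one block $P\in\mathcal P_1$. Write the vector of Step 1 as $\gamma=\alpha+\beta$, with $\alpha$ constant on the blocks of $\mathcal P_1$ and $\beta$ constant on those of $\mathcal P_2$. After shifting by a constant, $\alpha=0$ on $P$. Off $P$ we have $\beta=-\alpha$. Thus $\gamma_i^2=\beta_i^2-\alpha_i^2$ for every $i$, and $Q(\gamma)=0$, a contradiction.

So some $P\in\mathcal P_1$ meets $I$ without containing it. In Step 2 we may then also require $\sum_{i\in P}y_i\gamma_i^2\ne0$. The resulting fold has $\sum_{i\in P}\theta_i\gamma_i^2\ne0$, so rescaling the block $P$ is transversal to $\{D=0\}$. Step 3 now applies to the scalings $s_{P(i)}$ and proves (b). ∎

**Lemma 5.4.** Let $U\subset\Theta$ be open and nonempty.

(a) $\partial_cF$ and $\partial_cR$ do not both vanish identically on $U$.

(b) If $k=2$ and Assumption 3.2 holds, $\partial_cF$ does not vanish identically on $U$.

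*Proof of (a). Step 1: the pole of $S$.* Let
$$\nabla_j=\frac{\partial}{\partial\eta_j}=\sum_i\theta_i(B_{ji}-\mu_j)\frac{\partial}{\partial\theta_i}.$$
Then $\partial/\partial\mu_j=\sum_l(\Sigma^{-1})_{jl}\nabla_l$. The third cumulant $\nabla_a\Sigma_{jl}$ is symmetric in its indices, so $\sum_l\partial\Sigma_{jl}/\partial\mu_l=\nabla_j\log D$. Consequently
$$S=\sum_{j,l}(\Sigma^{-1})_{jl}\nabla_l\nabla_j\log D=\frac{N_0}{D^3}, \tag{7}$$
where $N_0$ is the polynomial
$$N_0=\sum_{j,l}(\mathrm{adj}\,\Sigma)_{jl}\,(D\,\nabla_l\nabla_jD-\nabla_jD\,\nabla_lD).$$

Consider a fold with $\sum_i\theta_i=1$. Its kernel vector has the form $\gamma_i=z\cdot(b_i-\mu)$, where $z$ spans the kernel of $\Sigma$. So $\mathrm{adj}\,\Sigma=\kappa'zz^\top$ with $\kappa'\ne0$, and by (5),
$$N_0=-\kappa'\Big(\sum_jz_j\nabla_jD\Big)^2=-\kappa'\kappa^2\Big(\sum_i\theta_i\gamma_i^3\Big)^2\ne0 .$$
Repeated differentiation gives
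$$\partial_c^j(DS)=\frac{N_j}{D^{j+2}},\qquad N_{j+1}=D\,\partial_cN_j-(j+2)N_j\,\partial_cD. \tag{8}$$
By (6), none of the polynomials $N_j$ vanishes at this fold.

*Step 2: eliminating $F$.* Suppose that $\partial_cF=\partial_cR=0$ on $U$. Put $u_l=\partial\log p/\partial\lambda_l$ and $a_l=\Gamma(\log F,\lambda_l)$. Direct computation shows that $a_l$ is the derivative of $\log F$ along the $l$-th column of $C$, which is a constant direction. The product rule for $\mathcal A$ gives
$$DS+2\sum_{l=1}^da_l\,D\,u_l(\lambda)=DR-D\frac{\mathcal AF}{F}-2\Gamma(\log F,D).$$

Along a segment in $U$ with direction $c$, the functions $R$ and $F$ are constant. So are all partial derivatives of $F$ in $\theta$, and hence the $a_l$. The right side is therefore a polynomial of degree at most $m+3$ on the segment. It follows that, on $U$,
$$\partial_c^j(DS)=-2\sum_{l=1}^da_l\,\partial_c^j\{D\,u_l(\lambda)\}\qquad\text{for all }j\ge m+4. \tag{9}$$

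*Step 3: restriction to a level set of $\lambda$.* Take $w\in U$ and $s^*$ from Lemma 5.3(a), and let
$$\theta_i(s)=\frac{w_is^{b_i}}{\sum_aw_as^{b_a}} .$$
Then $\theta(s^*)$ is a fold. For real $s$ near $\mathbf 1$, we have $\theta(s)\in U$ and $\lambda(\theta(s))=\lambda(w)$.

By (1) and the chain rule, $\partial_c^j\{Du_l(\lambda)\}$ is a Laurent polynomial in $\theta$ whose coefficients are combinations of derivatives of $u_l$ at $\lambda$. These coefficients are constant along $\theta(s)$. So for real $s$ near $\mathbf 1$ this expression agrees with a rational function $\beta_{jl}(s)$, which is holomorphic at $s^*$. Let $\alpha_j(s)$ be the rational function $N_j/D^{j+2}$ evaluated at $\theta(s)$.

By (9), the linear system
$$\alpha_j=\sum_{l=1}^d\tilde a_l\,\beta_{jl},\qquad j\ge m+4,$$
in the $d$ unknowns $\tilde a_l$ is solvable at every real $s$ near $\mathbf 1$. It is then solvable over the field $\mathbb C(s)$. Otherwise there would be finitely many rational functions $y_j$ with $\sum_jy_j\beta_{jl}=0$ for all $l$ and $\sum_jy_j\alpha_j=1$. Evaluating at a real $s$ near $\mathbf 1$ that avoids their poles would give a contradiction.

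Let the nonzero polynomial $h$ be a common denominator of a rational solution. Then $h\alpha_j$ is holomorphic at $s^*$ for every $j\ge m+4$. By (8),
$$h=(h\alpha_j)\,\frac{D(\theta(s))^{j+2}}{N_j(\theta(s))},$$
so $h$ vanishes at $s^*$ to order at least $j+2$. Since $j$ is arbitrary, $h=0$, a contradiction.

*Proof of (b).* The measure $d\theta/\prod_i\theta_i$ is a product measure in the coordinates $((\theta_P),\nu)$. So Assumption 3.2 gives $g=g_1((\theta_P))\,g_2(\nu)$, with smooth positive factors. Since $\lambda$ is a function of $\nu$, we have $F=g_1g_3(\nu)/D$, where $g_3=g_2/p(\lambda)$.

Now $\partial_c\theta_P=0$ and $\partial_c\nu_i=c_i/\theta_{P(i)}$. If $\partial_cF=0$ on $U$, there are therefore functions $h_P$ such that
$$\partial_cD=D\sum_{P\in\mathcal P_1}\frac{h_P(\nu)}{\theta_P}$$
on $U$. By homogeneity, this also holds on the cone over $U$.

Take $w$ from Lemma 5.3(b) and substitute $\theta_i=w_is_{P(i)}$, which leaves $\nu$ unchanged. The result is an identity between Laurent polynomials in $(s_P)$, valid for real $s$ near $\mathbf 1$. It thus holds for all nonzero complex $s_P$. At the fold it contradicts (6). ∎

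*Proof of Theorem 3.6.* Let $G'=\{\partial_cF\ne0\}$ and
$$G=G'\cup\big(\mathrm{int}\{\partial_cF=0\}\cap\{\partial_cR\ne0\}\big).$$
This set is open. On any open set disjoint from $G$, both $\partial_cF$ and $\partial_cR$ vanish, so $G$ is dense by Lemma 5.4(a). Part 1 follows from Lemma 3.5.1 on $G'$ and from Lemma 5.2 on the rest of $G$.

Under the hypotheses of part 2, $G'$ is dense by Lemma 5.4(b), and Lemma 3.5.1 gives the limit. ∎

### Proof of Corollary 3.7

Part 1 uses the factorization argument of Stern et al. (2026), applied to the common refinement of $\mathcal P_1$ and $\mathcal P_2$. The probability $\mathbb P_\theta(T=t)$ depends only on the probabilities of the refined blocks. So each likelihood is a function of these probabilities times the same function of the conditional probabilities within refined blocks. A Dirichlet prior makes the two groups independent, and $\psi$ depends only on the second group.

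Part 2 follows from Theorem 3.6.1 and Lemma 3.5.2.

For part 3, the constrained posterior of $\mu$ given $\lambda$ is $F(\cdot,\lambda)$. By Lemma 5.1 and Scheffé's lemma, the constrained posterior of $\theta$ converges weakly to a law under which $\lambda=\lambda(\vartheta)$ and $\eta$ has a density. At fixed $\lambda$,
$$\log\psi=(Bc)\cdot\eta-\Big(\sum_ic_i\Big)\log\sum_ie^{\eta\cdot b_i+(C\lambda)_i}+\text{constant}.$$
If $\sum_ic_i\neq0$, this function is strictly convex or strictly concave. Otherwise $Bc\neq0$, and it is linear and nonconstant. In both cases its level sets are null, so the limiting law of $\psi$ has no atoms. The unconstrained posterior of $\psi$ converges weakly to a point mass. Hence $\delta(x_n)\to1$. ∎

### Proof of Theorem 3.10

Here write $\lambda=\log\psi$, let $p$ be its density, and let primes denote derivatives in $\lambda$. The proof adapts the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The score is damped so that the test function is bounded.

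*Step 1: a damped likelihood.* Let $n_t$ be the smallest of the four marginal totals, and put $\tau=\sqrt{n_t}/2$. Given $T=t$ and $\lambda$, the count $X_{11}$ is distributed as a constant plus a sum of $n_t$ independent Bernoulli variables (Kou and Ying, 1996). The score $\rho_x=(\log\ell_x)'=x_{11}-\mathbb E[X_{11}\mid t,\lambda]$ therefore satisfies
$$-\rho_x'=\mathbb E[\rho_X^2\mid t,\lambda]\le\tau^2 .$$

For $\tau>0$, put $\chi(u)=1/(1+u^2)$ and
$$Y=\sum_{x:Bx=t}\ell_x\,\chi(\rho_x/\tau),\qquad \tilde\ell_x=\ell_x\,\chi(\rho_x/\tau)/Y .$$
Jensen's inequality gives $Y\ge1/2$. Since $|u\chi(u)|\le1/2$ and $|d\chi/du|\le0.65$, we have $|(\ell_x\chi(\rho_x/\tau))'|\le1.15\,\tau\ell_x$, and hence $|Y'|\le1.15\,\tau$. It follows that
$$\sum_{x:Bx=t}\tilde\ell_x=1,\qquad \tilde\ell_x\le2\ell_x,\qquad|\tilde\ell_x'|\le7\tau\ell_x. \tag{10}$$
For $\tau=0$, take $\tilde\ell_x=\ell_x=1$, which also satisfies (10).

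*Step 2: the test function.* Let $\varphi$ be smooth with compact support in $\{p>0\}$, and suppose that $0\le\varphi\le p$. Let $h$ be smooth on $[0,1]^2$, and put
$$\|h\|_*=\sup_\mu|h(\mu)|\sqrt{\min(\mu_1,1-\mu_1,\mu_2,1-\mu_2)} .$$
Define
$$J(x,\lambda)=h(t/n)\,\frac{(\varphi\tilde\ell_x)'}{p\,\ell_x},$$
with $J=0$ outside the support of $\varphi$. By (10), $|J|\le\frac72\|h\|_*\sqrt n+O(1)$.

The constrained posterior is proportional to $p\ell_x$, so $J$ has constrained posterior mean zero for every $x$. In the unconstrained model, $(X,\lambda)$ has joint density $p(\lambda)\,\mathbb P(T=t\mid\lambda)\,\ell_x(\lambda)$. Summing first over the tables with margins $t$ and using (10), we obtain
$$\Big|\int\varphi'\,\mathbb E[h(T/n)\mid\lambda]\,d\lambda\Big|=|\mathbb EJ|\le\big\{7\|h\|_*\sqrt n+O(1)\big\}\Delta_n. \tag{11}$$

*Step 3: independence is forced.* We may assume that $\liminf_n n^{3/2}\Delta_n<\infty$. The right side of (11) then tends to zero along a subsequence, so $\int\varphi'\,\mathbb E[h(\mu)\mid\lambda]\,d\lambda=0$.

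The admissible functions $\varphi$ span $C_c^\infty(\{p>0\})$. Taking $h$ to be a monomial, we see that every conditional moment of $\mu$ is almost everywhere constant on each component of $\{p>0\}$. Since $\mu$ is bounded, the same is true of its conditional law.

*Step 4: the next order.* Uniformly in $\theta$,
$$\mathbb E_\theta\, h(T/n)=h(\mu)+\frac1{2n}\sum_{j,l}\Sigma_{jl}\,h_{jl}(\mu)+O(n^{-3/2}),$$
where the $h_{jl}$ are second partial derivatives. Insert this in (11), and integrate by parts in $\lambda$ using Step 3 and (2). This gives
$$7\|h\|_*\liminf_n n^{3/2}\Delta_n\ge\Big|\int\varphi\,\mathbb E[\omega\,h_{12}(\mu)\mid\lambda]\,d\lambda\Big| .$$

Choose
$$h(\mu)=\prod_{j=1}^2\log\frac{\mu_j+\epsilon}{1-\mu_j+\epsilon}.$$
Then $\|h\|_*\le\sup_{0<u<1}\sqrt u\,\log^2u=16/e^2$. As $\epsilon\downarrow0$, the positive function $h_{12}$ increases to $1/\prod_j\mu_j(1-\mu_j)$. Letting $\varphi\to p$ pointwise and using Fatou's lemma,
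$$\liminf_n n^{3/2}\Delta_n\ge\frac{e^2}{112}\,\mathbb E\Big[\frac{\omega}{\prod_j\mu_j(1-\mu_j)}\Big].$$

Finally, let $\bar\psi=\max(\psi,1/\psi)$. For every cell,
$$\theta_{i+}\theta_{+j}=\sum_{a,b}\theta_{ib}\theta_{aj}\le\bar\psi\sum_{a,b}\theta_{ij}\theta_{ab}=\bar\psi\,\theta_{ij}.$$
Summing reciprocals over the four cells gives $1/\omega\le\bar\psi/\prod_j\mu_j(1-\mu_j)$. Since $e^2/112>1/16$, the theorem follows. ∎
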